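# A Sharp Limit on Frequency Mismatch for Bayesian Regularized U-MIDAS

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Chan and Zhu (2026) stabilize unrestricted MIDAS regressions with a second-difference prior on the lag coefficients and inverse-Gamma priors on the spline and error variances. We determine how fast the number of bins $m$ can grow with the sample size $T$ before this procedure breaks down. We assume Brownian predictors, non-overlapping lag windows, a flat prior on the intercept, lag-weight and weighting functions of bounded variation, and $m/\sqrt T\to\infty$. With fixed hyperparameters, the posterior mean is consistent if and only if $m=o(T^{4/3})$. Credible intervals for linear functionals outlast consistency: their coverage tends to the nominal level if and only if $m\le(1+o(1))m_T^*$, where $m_T^*$ is an explicit multiple of $T^{4/3}$. At $m_T^*$ the posterior of the error variance collapses to zero and the in-sample residuals vanish. Beyond it the intervals are conservative, and their length tends to zero if and only if $m=o(T^{5/3})$. Rescaling one hyperparameter removes all three limits.

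**Keywords:** mixed-frequency data; inverse-Gamma hyperprior; phase transition; Bernstein–von Mises theorem; random matrices.

**JEL classification:** C11; C14; C22.

## 1 Introduction

Quarterly outcomes are now routinely regressed on predictors recorded daily or within the day. Unrestricted MIDAS (U-MIDAS) regression (Foroni et al., 2015) gives each of the $m$ high-frequency bins its own coefficient, so the parameters can far outnumber the $T$ low-frequency observations. Zhou, Chan and Zhu (2026), henceforth ZCZ, respond with a smoothing-spline penalty. Their Proposition 1 permits any growth of $m$, provided a vanishing deterministic smoothing parameter holds the effective degrees of freedom to $o(T/\log T)$. Their Bernstein–von Mises result is stated for $m=o(T/\log T)$.

The procedure that ZCZ take to data is hierarchical. It learns the smoothing parameter through inverse-Gamma priors, and their theory leaves open whether this keeps the degrees of freedom under control. The difficulty is one of scale. Refining the grid calls for a spline variance that falls like $m^{-3}$, and an inverse-Gamma prior makes small variances exponentially unlikely. The likelihood can overcome that penalty only up to a point.

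This paper locates that point for Brownian predictors, non-overlapping windows and a flat intercept prior, under Assumptions 1–3 below. A single number $\kappa_T$, proportional to $m^3/T^4$, determines the limiting loss, the degrees of freedom, and the sampling and posterior distributions of a linear functional. The posterior mean is consistent exactly when $\kappa_T\to0$. When $\kappa_T\to\kappa\in(0,3]$, the posterior is wrong about both the lag profile and the error variance, and the variance of an estimated functional is inflated by a factor of up to four. Credible intervals nevertheless have exact limiting coverage. For $\kappa>3$ they do not. Thus the range of exact inference extends from $T/\log T$ to an explicit multiple of $T^{4/3}$, and no further.

Our analysis relates to three literatures. The first concerns hyperpriors for Bayesian splines (Lang and Brezger, 2004). Sørbye and Rue (2014) point out that the meaning of a random-walk variance changes with the grid. Jullion and Lambert (2007) document sensitivity to the inverse-Gamma scale, and Ventrucci and Rue (2016) show that the induced prior on degrees of freedom can favor overfitting. Bach and Klein (2021) give sufficient conditions on the hyperprior for near-optimal contraction. We turn the concern about scaling into necessary and sufficient conditions for the posterior, with exact constants.

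The second is semiparametric Bernstein–von Mises theory (Bontemps, 2011; Castillo and Rousseau, 2015), which works with posteriors that contract to the truth. Conservative coverage under undersmoothing is known in the white-noise model (Knapik et al., 2011). Our normal approximation continues to hold after contraction fails, and it identifies the boundary between exact and conservative coverage.

The third is ridge regression with power-law spectra. At a deterministic penalty, our formula for the loss is of a known type, established rigorously by Cheng and Montanari (2024). Its value at interpolation, three times the error variance, is the "tempered overfitting" constant of Mallinar et al. (2022). Jiang et al. (2016) apply random matrix theory to misspecified variance components, and Lahiry and Tieplova (2026) relate sampling variances to Bayesian fixed-point equations under a matched penalty. To our knowledge, the penalty that the hierarchical posterior selects, the collapse of its error variance at a finite threshold, and the resulting coverage law are new.

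Section 2 gives the model and the limit theorem. Section 3 derives the thresholds and a remedy. Section 4 compares the formulas with the simulations of ZCZ, and Section 5 concludes. Proofs are in the appendix.

## 2 The Hierarchical Posterior under Extreme Frequency Mismatch

### 2.1 Model and Prior

We use the continuous-time model of ZCZ with a lag window of one period:
$$y_t=\alpha+\int_0^1\beta(s)^\top dX(t-s)+u_t,\qquad t=1,\dots,T.$$

**Assumption 1.** *The $J$ predictors satisfy $dX=\mu\,ds+\Sigma\,dW$, where $W$ is a standard Brownian motion and $A=\Sigma\Sigma^\top$ is positive definite. The errors $\{u_t\}$ are independent of $W$, and their sample variance converges in probability to $\sigma_0^2\in(0,\infty)$.*

The errors may be non-Gaussian and serially correlated. For a candidate lag-weight function $f$ and a weighting function $\psi$, define
$$R(f)=\int_0^1(f-\beta)^\top A(f-\beta),\qquad L(f)=\int_0^1f^\top\psi,\qquad V_\psi=\sigma_0^2\int_0^1\psi^\top A^{-1}\psi .$$
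The loss $R$ is within constant factors of the integrated squared error, and equals it when $A=I$. For $\mu=0$, $V_\psi$ is the asymptotic variance in ZCZ.

**Assumption 2.** *The functions $\beta$ and $\psi$ are fixed and of bounded variation, and $V_\psi>0$.*

This is stronger than square integrability. It covers every simulated lag profile and every timing measure in ZCZ.

The working model regresses $y_t$ on an intercept and on the increments of each predictor over $m$ equal bins, with independent $\mathcal N(0,\sigma^2)$ errors. Let $\theta_j\in\mathbb R^m$ hold the coefficients of predictor $j$, and let $f$ be the associated step function. The penalty matrix $A_m$ of ZCZ is defined by
$$x^\top A_mx=x_1^2+x_2^2+\sum_{i=3}^m(x_i-2x_{i-1}+x_{i-2})^2,$$
and their prior is
$$\theta_j\mid\tau_j^2\sim\mathcal N(0,\tau_j^2A_m^{-1}),\qquad \tau_j^2\sim\mathcal{IG}(a_\tau,b),\qquad\sigma^2\sim\mathcal{IG}(a_0,b_0),$$
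with independent blocks. Our one change is a flat prior on $\alpha$ in place of their normal prior. The positive constants $a_\tau,a_0,b_0$ are fixed, while $b$ may depend on $T$.

**Assumption 3.** *The sequence $d_T=\min\{T,(bTm^3)^{1/5}\}$ satisfies $d_T/\sqrt T\to\infty$ and $m/d_T\to\infty$.*

For fixed $b$, this says only that $m/\sqrt T\to\infty$.

### 2.2 Asymptotic Theory

The predictors affect the threshold through one constant. For $x\in[0,\infty)^J$ put
$$\ell(x)=\operatorname{tr}\big[(A^{1/2}\operatorname{diag}(x)A^{1/2})^{1/4}\big],\qquad c_A=\min_{x\in(0,\infty)^J}\ \ell(x)^4\sum_{j=1}^J x_j^{-1}.$$
For diagonal $A$, $c_A=(\sum_jA_{jj}^{1/5})^5$. Define the mismatch index
$$\kappa_T=\frac{c_A\,b\,m^3}{32\,\sigma_0^2\,T^4}.$$
For $\kappa\in[0,3]$, let $\delta$ be the unique root in $[0,1]$ of
$$3\delta^5=\kappa(4-3\delta).\tag{1}$$
For $\kappa\in(3,\infty]$, let $\delta=1$. In both cases put $\nu=4/(4-3\delta)\in[1,4]$.

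Write $\hat f$ for the posterior mean of $f$. Write $d_{\rm eff}$ for the trace of the smoother matrix at the penalties $\sigma^2/(T\tau_j^2)$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\kappa_T\to\kappa\in[0,\infty]$. Then:*

1. *$R(\hat f)\xrightarrow{p}(\nu-1)\sigma_0^2$.*
2. *The posterior of $d_{\rm eff}/T$ concentrates at $\delta$. If $\kappa<\infty$, the posterior of $\sigma^2$ concentrates at $(1-\delta)\nu\sigma_0^2$. If $\kappa\ge3$, the mean squared in-sample residual of the posterior mean tends to zero in probability.*
3. *$\sqrt T\,\big(L(\hat f)-L(\beta)\big)\xrightarrow{d}\mathcal N(0,\nu V_\psi)$.*
4. *The total variation distance between the posterior of $L(f)$ and*
$$\mathcal N\big(L(\hat f),\ \max\{\nu,1+\kappa_T\}\,V_\psi/T\big)$$
*tends to zero in probability.*

Appendix A contains the proof. Its main step reparametrizes the variances by the share $\delta$ of degrees of freedom used and an effective noise level $w$, with $\sigma^2=(1-\delta)w\sigma_0^2$. For $0<\kappa<\infty$ the posterior concentrates at the minimizer of
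$$\log w+3\delta+\frac{1+\kappa\delta^{-4}}{w},\qquad w>0,\quad 0<\delta\le1.$$
The term $3\delta$ is the likelihood's charge for complexity, and the term in $\kappa$ is the hyperprior's charge for smoothness. Equation (1) is the first-order condition. The constraint $\delta\le1$, which is $\sigma^2\ge0$, begins to bind at $\kappa=3$.

### 2.3 Deterministic Smoothing

The same argument applies to the estimator $\hat f_\lambda$ that minimizes the mean squared residual plus $\lambda_T\sum_j\theta_j^\top A_m\theta_j$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let Assumption 3 hold with $d_T=\min\{T,(m^3/\lambda_T)^{1/4}\}$. Suppose that*
$$\chi_T=\frac{(\operatorname{tr}A^{1/4})^4\,m^3}{64\,\lambda_TT^4}\to\chi\in[0,\infty].$$
*Let $\delta\in[0,1]$ solve $\delta^4=\chi(1-\delta)$, with $\delta=1$ if $\chi=\infty$, and let $\nu=4/(4-3\delta)$. Then $d_{\rm eff}/T\xrightarrow{p}\delta$, and parts 1 and 3 of Theorem 1 hold for $\hat f_\lambda$.*

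Appendix B gives the proof. Under these assumptions, consistency is equivalent to $d_{\rm eff}=o_p(T)$. The logarithm in the condition of ZCZ can therefore be dropped, but the condition cannot be weakened further. For their choice $\lambda_T=T^{-3/4}$ and $m/T^{3/4}\to\infty$, consistency holds if and only if $m=o(T^{13/12})$.

## 3 Bayesian Inference at and beyond the Threshold

Define
$$m_T^*=\Big(\frac{96\,\sigma_0^2}{c_A\,b}\Big)^{1/3}T^{4/3},\qquad\text{so that}\qquad\kappa_T=3\,(m/m_T^*)^3 .$$
Fix $\gamma\in(0,1)$. Let $I_T$ be the equal-tailed $1-\gamma$ credible interval for $L(f)$, and let $z_\gamma=\Phi^{-1}(1-\gamma/2)$.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $b$ be fixed, and let $m/\sqrt T\to\infty$. Then:*

1. *$R(\hat f)\xrightarrow{p}0$ if and only if $m=o(T^{4/3})$.*
2. *$\mathbb P(L(\beta)\in I_T)\to1-\gamma$ if and only if $\limsup m/m_T^*\le1$. If $m/m_T^*\to r\in(1,\infty]$, the coverage tends to $2\Phi\big(\tfrac12z_\gamma\sqrt{1+3r^3}\big)-1$.*
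3. *The length of $I_T$ tends to zero in probability if and only if $m=o(T^{5/3})$. It diverges in probability if $m/T^{5/3}\to\infty$.*

Appendix C gives the proof, and Table 1 collects the regimes.

**Table 1.** Limits under fixed hyperparameters

| Growth of $m$ | $R(\hat f)/\sigma_0^2$ | Variance factor $\nu$ | Credible interval |
|---|---|---|---|
| $\sqrt T\ll m\ll T^{4/3}$ | $0$ | $1$ | exact coverage |
| $m\sim r\,m_T^*$, $0<r\le1$ | in $(0,3]$ | in $(1,4]$ | exact coverage |
| $(1+\varepsilon)m_T^*\le m\ll T^{5/3}$ | $3$ | $4$ | conservative, shrinking |
| $m\gg T^{5/3}$ | $3$ | $4$ | length diverges |

Exact coverage in the second row has a simple informal explanation. Let $\Gamma$ be the covariance matrix of $y$ once the lag coefficients are integrated out. The posterior variance of a standardized functional is about $1/\operatorname{tr}\Gamma^{-1}$. Its sampling variance is about $y^\top\Gamma^{-2}y/(\operatorname{tr}\Gamma^{-1})^2$. The two agree when $y^\top\Gamma^{-2}y=\operatorname{tr}\Gamma^{-1}$, which is the likelihood equation for $\sigma^2$. Fitting the error variance thus calibrates the interval, even though the fitted value is wrong. The equation ceases to hold once $\sigma^2$ is held at zero.

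The thresholds belong to the prior and can be removed without changing the sampler. The factor $m^{-3}$ below follows the scaling idea of Sørbye and Rue (2014), and the factor $T^3$ keeps the shrinkage bias negligible.

**Corollary 2.** *Let Assumptions 1 and 2 hold, and take $b=b_1\min\{1,(T/m)^3\}$ for a fixed $b_1>0$. For every sequence with $m/\sqrt T\to\infty$, the posterior mean is consistent, $\sqrt T(L(\hat f)-L(\beta))\xrightarrow{d}\mathcal N(0,V_\psi)$, and the coverage of $I_T$ tends to $1-\gamma$.*

## 4 Comparison with Monte Carlo Experiments

As an informal check on the constants, Table 2 evaluates $(\nu-1)\sigma_0^2$ at the finite-sample indices $\chi_T$ and $\kappa_T$. The reported values come from Tables A.1 and A.2 of ZCZ, for $J=1$, $m=2T$, the smooth lag profile, and AR(1) errors with coefficient $\rho$. We ran no new simulations.

ZCZ report neither the innovation variance nor $b$. We set the former to one, which agrees with their least-squares results. The value $b=0.01$ is our guess, chosen with their results in view, and it does not enter the fixed-penalty columns.

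**Table 2.** Integrated squared error

| $T$ | $\rho$ | Fixed $\lambda_T$: formula | Reported | Hierarchical: formula | Reported |
|---|---|---|---|---|---|
| 100 | 0 | 0.419 | 0.424 | 0.103 | 0.107 |
| 100 | 0.5 | 0.558 | 0.549 | 0.129 | 0.132 |
| 200 | 0 | 0.397 | 0.406 | 0.089 | 0.094 |
| 200 | 0.5 | 0.530 | 0.540 | 0.112 | 0.117 |

All eight pairs agree to about 5 percent or better.

The threshold falls quickly with the number of predictors. For $T=100$, $b=0.01$, $\sigma_0=1$ and $A=I_J$, $m_T^*$ is about 9,900 when $J=1$ and about 250 when $J=9$. Losses also appear well before the threshold: at $m=m_T^*/10$, the limit of $R(\hat f)$ is already $0.31\,\sigma_0^2$.

## 5 Concluding Remarks and Future Research

In the model studied here, hierarchical spline U-MIDAS with fixed hyperparameters tolerates far more bins than observations, but only up to order $T^{4/3}$. Correct coverage of credible intervals is not evidence that the lag profile has been recovered. The ratio $d_{\rm eff}/T$ is the more informative diagnostic, since it estimates $\delta$ and hence the relative loss $3\delta/(4-3\delta)$.

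Our proofs use the rotational invariance of Brownian increments over disjoint windows. Overlapping windows, predictors in levels and unequal bin counts are not covered. It would also be useful to treat hyperpriors with polynomial mass near zero, where the likelihood should play a larger part in choosing the smoothness.

# Appendix

## A Proof of Theorem 1

We put the model in canonical form, prove three lemmas, and then prove the theorem. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $T$ or $m$. We abbreviate "with probability approaching one" to w.p.a.1.

We use three standard facts (see Vershynin, 2018). In them, $Y$ is a $p\times n$ standard Gaussian matrix and $z\sim\mathcal N(0,I_T)$.

- **(F1)** If $p\ge n$, the singular values of $Y$ lie within $\sqrt n+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$. For any $n$ and any $E\succeq0$, $\|YE^{1/2}\|\le(\sqrt p+t)\|E\|^{1/2}+(\operatorname{tr}E)^{1/2}$ with probability at least $1-e^{-t^2/2}$.
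- **(F2)** If $\|E\|\le C$, then $\mathbb P(|z^\top Ez-\operatorname{tr}E|>\varepsilon T)\le2e^{-c_\varepsilon T}$.
- **(F3)** Let $s$ range over a subset of $\mathbb R^{J+1}$ of bounded diameter. If $\|r_s\|\le\rho$ and $\|r_s-r_{s'}\|\le K\|s-s'\|$, Dudley's inequality gives $\mathbb E\sup_s|z^\top r_s|\lesssim\rho\sqrt{\log(2+K/\rho)}$.

**Canonical form.** Dividing $y$ by $\sigma_0$, and $b,b_0$ by $\sigma_0^2$, we take $\sigma_0=1$. Write $d=d_T$, so that $d/T\asymp\min\{1,\kappa_T^{1/5}\}$. If $\kappa>0$, then $d\asymp T$ and $m/T\to\infty$. If $\kappa=0$, then $d=o(T)$.

Integrating out $\alpha$ replaces the data by $T-1$ orthonormal contrasts, which are free of $\alpha$ and $\mu$. We relabel $T-1$ as $T$, which changes no limit. Stack the $\theta_j$ into $\theta$ and put $\vartheta=m^{-1/2}(A^{1/2}\otimes I_m)\theta$. Let $\bar\beta,\bar\psi$ be the bin averages of $\beta,\psi$, and let $\vartheta_0$ correspond to $\bar\beta$. Then
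$$y=Z\vartheta_0+e,$$
where $Z$ is a $T\times mJ$ standard Gaussian matrix.

The vector $e$ collects the errors and the stochastic integrals of $\beta-\bar\beta$. Since $\beta-\bar\beta$ is orthogonal to step functions, $e$ is independent of $Z$. Bounded variation gives $\|\beta-\bar\beta\|_{L^2}^2+\|\psi-\bar\psi\|_{L^2}^2\lesssim1/m$. Hence $\|e\|^2/T\xrightarrow{p}1$ and
$$R(f)=\|\vartheta-\vartheta_0\|^2+O(1/m),\qquad L(f)-L(\beta)=g\,a^\top(\vartheta-\vartheta_0)+O(1/m).\tag{2}$$
Here the unit vector $a$ and the scalar $g>0$ are defined by $ga=m^{-1/2}(A^{-1/2}\otimes I_m)\bar\psi$, and $g^2\to V_\psi$. The remainders do not depend on $f$ and are $o(T^{-1/2})$.

The posterior is unchanged when $y$ and $Z$ are premultiplied by the same orthogonal matrix. Using an independent uniformly distributed one, we may assume that $e=\varsigma\xi$, where $\xi\sim\mathcal N(0,I_T)$, the pair $(\varsigma,\xi)$ is independent of $Z$, and $\varsigma\xrightarrow{p}1$.

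Reparametrize by $h_0=\sigma^2$ and $h_j=\tau_j^2m^3/(64T^3)$. Then $h_j\sim\mathcal{IG}(a_\tau,T\kappa_T/(2c_A))$ for $j\ge1$, and $\vartheta\mid h\sim\mathcal N(0,B_h)$, where
$$B_h=\big(A^{1/2}\operatorname{diag}(h_1,\dots,h_J)A^{1/2}\big)\otimes M,\qquad M=64\,T^3m^{-4}A_m^{-1}.$$
Put $D=I_J\otimes M$ and $\bar h=\max_{j\ge1}h_j$, so that $c(\min_{j\ge1}h_j)D\preceq B_h\preceq C\bar hD$. Define
$$\Gamma_h=h_0I+ZB_hZ^\top,\qquad S_h=B_hZ^\top\Gamma_h^{-1},\qquad H_h=ZS_h=I-h_0\Gamma_h^{-1}.$$
The marginal likelihood $p_h(y)$ is the $\mathcal N(0,\Gamma_h)$ density. Given $h$, the posterior mean of $\vartheta$ is $S_hy$, and $d_{\rm eff}=\operatorname{tr}H_h$ apart from the intercept. The vector $S_hy$ attains the minimum in
$$y^\top\Gamma_h^{-1}y=\min_\vartheta\big\{\|y-Z\vartheta\|^2/h_0+\vartheta^\top B_h^{-1}\vartheta\big\}.\tag{3}$$
Neither $S_h$ nor $H_h$ changes when $h$ is multiplied by a positive scalar.

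**Lemma 1.**

*(a) The decreasing eigenvalues $\mu_k$ of $M$ satisfy $T\mu_k\asymp(T/k)^4$. If $k\to\infty$ and $k/m\to0$, then $T\mu_k\sim\big(2\sqrt2\,T/(\pi k)\big)^4$.*

*(b) Let $\gamma_i(h)$ be the decreasing eigenvalues of $\Gamma_h$. W.p.a.1, simultaneously for all $h$ and $v$,*
$$\gamma_i(h)-h_0\lesssim\bar h(T/i)^4\ \ (i\le T),\qquad\gamma_i(h)-h_0\gtrsim\bar h(T/i)^4\ \ (i\le\min\{m,T/2\}),\tag{4}$$
$$T\|v\|^2\lesssim\|Zv\|^2+v^\top D^{-1}v.\tag{5}$$
*If $m/T\to\infty$, then also $\Gamma_h\succeq c\|h\|I$.*

*(c) For $v\in\{\vartheta_0,a\}$ there is a deterministic $\tilde v$ with $a^\top\tilde v=a^\top v$, $\|\tilde v-v\|^2\lesssim1/d$ and $\tilde v^\top D^{-1}\tilde v\lesssim(d/T)^3$.*

*Proof.* (a) Let $N$ be the $m\times m$ tridiagonal matrix with entries $(-1,2,-1)$. The eigenvalues of $N^2$ are $n_k=16\sin^4(\pi k/(2m+2))$. Both $A_m$ and $N^2$ equal the Gram matrix of the $m-2$ second differences plus a positive semidefinite matrix of rank two. By interlacing, the $k$th smallest eigenvalue of $A_m$ is at least $n_{k-2}$ for $k\ge3$, and at most $n_{k+2}$ for $k\le m-2$.

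For the remaining indices, write $A_m=P^\top P$ with $Px=(x_1,x_2,x_3-2x_2+x_1,\dots)$. We have $\|P\|\le4$, and the entries of $P^{-1}$ are at most $m$ in absolute value. So all eigenvalues of $A_m$ lie in $[m^{-4},16]$. Both claims follow.

(b) Write $B_h=\sum_jh_jB^{(j)}$, and let $E$ be any of $D,B^{(1)},\dots,B^{(J)}$. It has at least $m$ nonzero eigenvalues, and by (a) the $k$th is $\asymp T^3/k^4$. In its eigenbasis, split $Z=(Z_1,Z_2)$ and $E=E_1\oplus E_2$ after the first $\min\{\operatorname{rank}E,\lfloor T/2\rfloor\}$ coordinates. Then $\|E_2\|\lesssim1/T$ and $\operatorname{tr}E_2\lesssim1$.

By (F1), w.p.a.1 the singular values of $Z_1$ are $\asymp\sqrt T$ and $\|Z_2E_2^{1/2}\|\lesssim1$. So the $i$th eigenvalue of $ZEZ^\top$ is $\lesssim(T/i)^4$ for all $i$, and $\gtrsim(T/i)^4$ for $i\le\min\{m,T/2\}$. Now (4) follows from $h_jB^{(j)}\preceq B_h\preceq C\bar hD$.

For (5), take $E=D$. Both $T\|v_2\|^2$ and $\|Z_2v_2\|^2$ are $\lesssim v^\top D^{-1}v$, and
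$$T\|v_1\|^2\lesssim\|Z_1v_1\|^2\le2\|Zv\|^2+2\|Z_2v_2\|^2.$$
If $m\ge2T$, (F1) applied to the first $2T$ columns gives $ZEZ^\top\succeq cI$, which proves the last claim.

(c) Each of the $J$ blocks of $\sqrt m\,v$ is a sequence $x$ of bounded size and total variation. Extend it by zero to nonpositive indices. For every $k\ge1$,
$$\sum_{i\le m}(x_i-x_{i-k})^2\lesssim k.$$
Apply the backward moving average of length $n=\lceil m/d\rceil$ twice, and call the result $x'$. Then $\|x'-x\|^2\lesssim n$.

The second differences of $x'$ are $n^{-2}(x_i-2x_{i-n}+x_{i-2n})$ for $i=1,\dots,m$, so their squares sum to $O(n^{-3})$. The entries $x_1',x_2'$ are fixed linear combinations of the first two of them. Thus $x'^\top A_mx'\lesssim n^{-3}$, and the smoothed vectors $v'$ and $a'$ satisfy the two required bounds. Take $\tilde v=v'+a'\,a^\top(v-v')/(a^\top a')$. The coefficient of $a'$ is $O(d^{-1/2})$, so the bounds persist. □

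We record two consequences, valid w.p.a.1 for all positive $h$ and all $r\in\mathbb R^T$:
$$\operatorname{tr}H_h\le\log\det(\Gamma_h/h_0)\lesssim T(\bar h/h_0)^{1/4},\tag{6}$$
$$T\|S_hr\|^2\lesssim r^\top H_hr+\bar h\,r^\top\Gamma_h^{-1}r.\tag{7}$$
The first follows from (4) by bounding a sum by an integral. The second follows from (5), $H_h^2\preceq H_h$ and $S_h^\top B_h^{-1}S_h\preceq\Gamma_h^{-1}$.

For $h\in[0,\infty)^{J+1}\setminus\{0\}$ write $\ell(h)=\ell(h_1,\dots,h_J)$. Define $w(h)>0$, $\delta(h)$ and $\nu(h)$ by
$$1=\frac{h_0}{w(h)}+\frac{\ell(h)}{w(h)^{1/4}},\qquad\delta(h)=\frac{\ell(h)}{w(h)^{1/4}},\qquad\nu(h)=\frac4{4-3\delta(h)}.$$
These functions are continuous, with $w(th)=tw(h)$ and $\delta(th)=\delta(h)$. Implicit differentiation gives
$$\partial_{h_0}w=\nu(h),\qquad\partial_{h_0}\big(\log w+3\delta(h)\big)=1/w.\tag{8}$$

The next lemma uses the leave-one-out method of Silverstein and Bai (1995).

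**Lemma 2.** *Let $m/T\to\infty$. For each fixed $h\ne0$, in probability,*
$$\frac{\operatorname{tr}\Gamma_h^{-1}}T\to\frac1{w(h)},\qquad\frac{\log\det\Gamma_h}T\to\log w(h)+3\delta(h),$$
$$\frac{\operatorname{tr}\Gamma_h^{-2}}T\to\frac{\nu(h)}{w(h)^2},\qquad\operatorname{tr}S_h^\top S_h\to\nu(h)-1.$$
*The first two limits are uniform on compact subsets of $[0,\infty)^{J+1}\setminus\{0\}$.*

*Proof.* Write $\Gamma=\Gamma_h=h_0I+\sum_kc_kz_kz_k^\top$, where the $c_k$ are the decreasing eigenvalues of $B_h$ and the $z_k$ are independent standard Gaussian vectors. We have $\int_0^\infty(1+u^4)^{-1}du=\pi/(2\sqrt2)$, and the integral of $(1+u^4)^{-2}$ is three quarters of this. Lemma 1(a) and dominated convergence give
$$\frac1T\sum_k\frac{Tc_kx}{1+Tc_kx}\to\ell(h)x^{1/4},\qquad\frac1T\sum_k\Big(\frac{Tc_kx}{1+Tc_kx}\Big)^2\to\frac34\ell(h)x^{1/4}.\tag{9}$$
By monotonicity these limits are uniform over bounded $x\ge0$.

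Put $\Gamma_{(k)}=\Gamma-c_kz_kz_k^\top$. W.p.a.1, $\Gamma_{(k)}\succeq cI$ for all $k$. This is clear if $h_0>0$. Otherwise $c_{4T}\gtrsim1/T$, and we apply (F1) to the first two blocks of $2T$ columns, one of which omits $k$.

A rank-one change therefore moves $\operatorname{tr}\Gamma^{-p}$ by $O(1)$ for $p=1,2$. By (F2) and a union bound,
$$\max_{k\le T^2}\big|z_k^\top\Gamma_{(k)}^{-p}z_k-\operatorname{tr}\Gamma^{-p}\big|=o_p(T),\qquad p=1,2.$$
Indices $k>T^2$ are negligible below, because $\sum_{k>T^2}c_k\|z_k\|^2=O_p(T^{-2})$. With $q_k=z_k^\top\Gamma_{(k)}^{-1}z_k$, the Sherman–Morrison formula gives
$$T=h_0\operatorname{tr}\Gamma^{-1}+\sum_k\frac{c_kq_k}{1+c_kq_k},\qquad\operatorname{tr}S_h^\top S_h=\sum_k\frac{c_k^2\,z_k^\top\Gamma_{(k)}^{-2}z_k}{(1+c_kq_k)^2}.\tag{10}$$
By (9), $x_T=T^{-1}\operatorname{tr}\Gamma^{-1}$ satisfies $1=h_0x_T+\ell(h)x_T^{1/4}+o_p(1)$. Hence $x_T\to1/w(h)$.

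We may differentiate this limit from the right in $h_0$, since the second derivative $2T^{-1}\operatorname{tr}\Gamma^{-3}$ is bounded w.p.a.1. With (8), this gives the third limit. Then (9) and (10) give $\operatorname{tr}S_h^\top S_h\to\frac34\delta(h)\nu(h)=\nu(h)-1$.

For the determinant, write
$$\log\det\Gamma=\log\det(\Gamma+KI)-\int_0^K\operatorname{tr}(\Gamma+tI)^{-1}dt.$$
By (6), the first term is $T\log(h_0+K)+O(TK^{-1/4})$. Divide by $T$, use the first limit and (8), and let $K\to\infty$.

The first two quantities are monotone in each coordinate of $h$ and have continuous limits. This gives the uniformity, including that needed in the integral. □

**Lemma 3.** *Put $\omega=1+\kappa_T$ and $\eta=h/\omega$. There are a point $\eta^*$ and deterministic boxes $\mathcal E_T\subset[0,\infty)^{J+1}$ such that:*

*(i) $\delta(\eta^*)=\delta$ and $\omega\,w(\eta^*)\sim\max\{\nu,1+\kappa_T\}$;*

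*(ii) uniformly on $\mathcal E_T$, $\eta\to\eta^*$ and $\eta_j\asymp(d/T)^4$ for $j\ge1$;*

*(iii) $\int_{\eta\notin\mathcal E_T}(1+\|S_hy\|)\,\Pi(dh\mid y)=o_p(T^{-1/2})$.*

*Proof for $\kappa>0$.* Let $q_T=\kappa_T/\omega\to q\in(0,1]$. The posterior of $\eta$ is proportional to $e^{-TF_T(\eta)/2}\pi_T(d\eta)$, where $\pi_T=\mathcal{IG}(a_0,b_0/\omega)\otimes\mathcal{IG}(a_\tau,1)^{\otimes J}$ and
$$F_T(\eta)=\frac{\log\det\Gamma_\eta}T+(1-q_T)\frac{y^\top\Gamma_\eta^{-1}y}T+\Big(\frac{q_T}{c_A}-\frac2T\Big)\sum_{j\ge1}\frac1{\eta_j}.$$
We compare $F_T$ with
$$F(\eta)=\log w(\eta)+3\delta(\eta)+\frac{1-q}{w(\eta)}+\frac q{c_A}\sum_{j\ge1}\frac1{\eta_j},\qquad\eta\in[0,\infty)\times(0,\infty)^J.$$

*Step 1: the minimizer of $F$.* The constant $c_A$ is the minimum of $\sum_jx_j^{-1}$ over $\{\ell(x)\le1\}$, and it is attained because $\ell(x)\asymp\|x\|^{1/4}$. Hölder's inequality for Schatten quasi-norms states that $\|XY\|_{1/4}\le\|X\|_{1/2}\|Y\|_{1/2}$. With $X=A^{1/2}\operatorname{diag}(x)^{1/2}$ and $Y=\operatorname{diag}(x')^{1/2}A^{1/2}$, it gives $\ell(\sqrt{xx'})^2\le\ell(x)\ell(x')$. The coordinatewise geometric mean of two distinct minimizers would thus be feasible and strictly better. So the minimizer $x^*$ is unique.

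Since $\ell(\eta)^4=w(\eta)\delta(\eta)^4$,
$$F(\eta)\ge\log w(\eta)+3\delta(\eta)+\frac{1-q+q\,\delta(\eta)^{-4}}{w(\eta)},$$
with equality exactly when $(\eta_1,\dots,\eta_J)$ is proportional to $x^*$. Such points correspond one-to-one to pairs $(w,t)=(w(\eta),\delta(\eta))\in(0,\infty)\times(0,1]$.

For given $t$, the best $w$ is $1-q+qt^{-4}$. The profiled function has derivative
$$3-\frac{4q}{(1-q)t^5+qt},$$
which increases strictly from $-\infty$ to $3-4q$ on $(0,1]$. If $\kappa\le3$, it vanishes at the root of (1), and $\omega w\to1+\kappa\delta^{-4}=\nu\ge1+\kappa$. If $\kappa>3$, the minimum is at $t=1$ and $w=1$.

So $F$ has a unique minimizer $\eta^*$, and (i) holds. Its sublevel sets are compact: $F\ge\log w+1/w$ bounds $w\asymp\|\eta\|$ above and below, and then $\sum_j\eta_j^{-1}$ is bounded.

*Step 2: concentration.* Fix $\eta$ with $\eta_1,\dots,\eta_J>0$. By Lemma 1 and $Z^\top\Gamma_\eta^{-1}Z\preceq B_\eta^{-1}$,
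$$\|\Gamma_\eta^{-1/2}Z\vartheta_0\|^2\lesssim\|Z(\vartheta_0-\tilde\vartheta_0)\|^2+\tilde\vartheta_0^\top B_\eta^{-1}\tilde\vartheta_0=O_p(1).$$
Thus $T^{-1}y^\top\Gamma_\eta^{-1}y\to1/w(\eta)$ by (F2) and Lemma 2. By monotonicity in $\eta$, this limit is uniform near $\eta^*$. Rounding $\eta$ up to a finite grid of positive points shows that it holds as a lower bound uniformly on $\{\|\eta\|=1\}$.

Hence $F_T\to F$ uniformly near $\eta^*$. By homogeneity, for each $\varepsilon>0$, w.p.a.1,
$$F_T(\eta)\ge F\big((1+\varepsilon)\eta\big)-2\varepsilon\quad\text{for all }\eta.$$
The $\pi_T$-mass of each neighborhood of $\eta^*$ is bounded away from zero. For $\kappa=\infty$, this uses $\eta_0^*=0$.

It follows that the complement of any fixed neighborhood has posterior mass at most $e^{-cT}$ w.p.a.1, with $c$ depending on the neighborhood. If boxes $\mathcal E_T$ around $\eta^*$ shrink slowly enough, their complements have mass at most $e^{-\sqrt T}$ w.p.a.1. Finally, $\sup_h\|S_hy\|=O_p(1)$ by (7) and $\Gamma_h\succeq c\|h\|I$. This proves (ii) and (iii).

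*Proof for $\kappa=0$.* Take $\eta^*=(1,0,\dots,0)$, which satisfies (i). Since $\omega\to1$, we may work with $h$. The variables $t_j=h_j(T/d)^4$ have inverse-Gamma priors with scale $\asymp d$. We follow the usual pattern of a lower bound on the evidence and a Hellinger upper bound (Ghosal and van der Vaart, 2017). Put $p_*=(2\pi\varsigma^2)^{-T/2}e^{-\|\xi\|^2/2}$.

*Step 1: the evidence.* The set where $\varsigma^2\le h_0\le\varsigma^2(1+1/T)$ and all $t_j\in[1,2]$ has prior mass at least $e^{-Cd}$ w.p.a.1. On this set, (6) gives $\log\det\Gamma_h\le T\log\varsigma^2+Cd$. Taking $\vartheta=\tilde\vartheta_0$ in (3) gives $y^\top\Gamma_h^{-1}y\le\|\xi\|^2+O_p(T/d)$. Since $T/d=o(d)$, w.p.a.1,
$$\int p_h(y)\,\Pi(dh)\ge p_*e^{-Cd}.\tag{11}$$

*Step 2: the likelihood.* Choose, as a function of $Z$, a matrix $U$ with $T-1$ orthonormal columns orthogonal to $Z\vartheta_0$. The eigenvalues $\gamma_i'$ of $U^\top\Gamma_hU$ satisfy $\gamma_{i+1}\le\gamma_i'\le\gamma_i$. Let $\Lambda(h)$ be the likelihood ratio of $\mathcal N(0,U^\top\Gamma_hU)$ to $\mathcal N(0,I)$ at $U^\top\xi$.

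We have $U^\top y=\varsigma U^\top\xi$. Under $p_h$, the remaining coordinate of $y$ has conditional variance at least $h_0$. Therefore, uniformly in $h$,
$$p_h(y)/p_*\le O_p(1)\,h_0^{-1/2}\Lambda(h/\varsigma^2).\tag{12}$$
A Gaussian integral gives
$$\mathbb E[\Lambda(h)^{1/2}\mid Z]=e^{-\Delta(h)/2},\qquad\Delta(h)=\sum_i\log\cosh\big(\tfrac12\log\gamma_i'\big).$$
Markov's inequality and a union bound over the grid $\log h\in T^{-1}\mathbb Z^{J+1}$ show that w.p.a.1
$$\Lambda(h)\lesssim T^{2J+4}e^{-\Delta(h)}\prod_{j=0}^J(1+|\log h_j|)^4\tag{13}$$
at every grid point. Rounding $h$ up to the grid lowers $\Lambda$ by at most a factor $e^{1/2}$ and changes $\Delta$ by at most $1/2$. So (13) holds for all positive $h$.

By (7), $1+\|S_hy\|\le O_p(1)(1+\bar h/h_0)^{1/2}$. By (4), $\gamma_1',\gamma_2'\gtrsim\bar h$, so $e^{-\Delta(h)/2}\lesssim(1+\bar h)^{-1/2}$. Combining these bounds with (11)–(13), the integral in (iii) is w.p.a.1 at most
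$$e^{Cd}\int_{\eta\notin\mathcal E_T}(1+h_0^{-1})\prod_{j=0}^J(1+|\log h_j|)^4\,e^{-\Delta(h/\varsigma^2)/2}\,\Pi(dh).$$
The prior second moment of the factor multiplying the exponential is at most a power of $\log T$. By the Cauchy–Schwarz inequality, the display is at most
$$e^{C_0d}\Big(\int_{\eta\notin\mathcal E_T}e^{-\Delta(h/\varsigma^2)}\,\Pi(dh)\Big)^{1/2},\tag{14}$$
where $C_0$ does not depend on the choice of $\mathcal E_T$.

*Step 3: the box.* Put $C_1=2C_0+4$ and suppose $\Delta(h)\le C_1d$. Then only $O(d)$ of the $\gamma_i'$ exceed 2. Since $d=o(\min\{m,T\})$, the lower bound in (4) gives $\bar h\lesssim(d/T)^4$. The upper bound then gives $\gamma_i'=h_0+o(1)$ for $i\ge T/2$. As $\Delta(h)=o(T)$, this forces $h_0=1+o(1)$.

Let $\mathcal E_T$ correspond to $|h_0-1|\le\varepsilon_T$ and $1/K\le t_j\le K$ for all $j$. For $K$ large and $\varepsilon_T\to0$ slowly, w.p.a.1 every $h$ outside this box has either $\Delta(h/\varsigma^2)>C_1d$ or some $t_j<1/K$. For $K$ large, the latter event has prior mass at most $e^{-C_1d}$. So (14) is $O(e^{-2d})$, which proves (iii). □

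We now prove the theorem. A subscript $*$ denotes evaluation at $\eta^*$, and all estimates are uniform over $\eta\in\mathcal E_T$. On this set $\Gamma_\eta\succeq cI$ w.p.a.1, so (7) gives $\|S_\eta\|^2\lesssim1/T$. Lemma 1(c) gives, for $v\in\{\vartheta_0,a\}$,
$$\|Z(v-\tilde v)\|^2+\tilde v^\top B_\eta^{-1}\tilde v=O_p(T/d)=o_p(\sqrt T).\tag{15}$$
If $\kappa=0$, let $\eta'$ be the corner of $\mathcal E_T$ with the smallest $\eta_0$ and the largest other coordinates. Then $H_\eta\preceq H_{\eta'}$, and $\operatorname{tr}H_{\eta'}\lesssim d$ by (6).

**Proof of part 2.** We have $T^{-1}\operatorname{tr}H_\eta\to\delta$, by the last bound if $\kappa=0$ and by Lemma 2 otherwise. The claim about $\sigma^2=\omega\eta_0$ follows from $\eta_0^*=(1-\delta)w_*$ and Lemma 3. The residual vector given $\eta$ is $\eta_0\Gamma_\eta^{-1}y$. Its norm never exceeds $\|y\|$, and it is $o_p(\sqrt T)$ on $\mathcal E_T$ when $\eta_0^*=0$, that is, when $\kappa\ge3$. □

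**Proof of part 1.** Decompose
$$S_\eta y-\vartheta_0=S_\eta e+(S_\eta Z-I)\tilde\vartheta_0+(S_\eta Z-I)(\vartheta_0-\tilde\vartheta_0).$$
The last term is $O_p(d^{-1/2})$. Call the middle term $v$. Apply (3) with response $Z\tilde\vartheta_0$, and compare the minimum with the value at $\tilde\vartheta_0$. This gives $\|Zv\|^2+v^\top B_\eta^{-1}v\lesssim T/d$, so $\|v\|^2\lesssim1/d$ by (5).

If $\kappa=0$, (7) gives $T\|S_\eta e\|^2\lesssim e^\top H_{\eta'}e+o_p(T)=o_p(T)$. In this case $S_*=0$.

If $\kappa>0$, we have $\|Z(S_\eta-S_*)\|=\|\eta_0^*\Gamma_*^{-1}-\eta_0\Gamma_\eta^{-1}\|=o_p(1)$. Moreover,
$$B_*^{-1/2}S_\eta=\big[B_*^{-1/2}B_\eta B_*^{-1/2}\big]\big[B_*^{1/2}Z^\top\Gamma_*^{-1/2}\big]\big[\Gamma_*^{1/2}\Gamma_\eta^{-1}\Gamma_*^{1/2}\big]\Gamma_*^{-1/2}.$$
The first and third brackets are $I+o_p(1)$, and the second has norm at most one. Hence $\|B_*^{-1/2}(S_\eta-S_*)\|=o_p(1)$, and (5) gives $\|(S_\eta-S_*)e\|=o_p(1)$. By (F2) and Lemma 2, $\|S_*e\|^2\to\nu-1$.

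In both cases, Lemma 3(iii) shows that the posterior mean of $\vartheta$ is $\vartheta_0+S_*e+o_p(1)$. Now use (2). □

**Proof of parts 3 and 4.** We isolate the direction $a$, in the manner of the leave-one-predictor-out method (El Karoui et al., 2013). Put $\phi=a^\top(\vartheta-\vartheta_0)$, $x=Za$ and $Z_\perp=Z(I-aa^\top)$. Then $x\sim\mathcal N(0,I_T)$ is independent of $(Z_\perp,e)$.

On $\mathbb R^T\times\mathbb R^{mJ}$ define the positive semidefinite quadratic form
$$\mathcal Q_\eta(r,v)=\min_{\zeta\perp a}\big\{\|r-Z\zeta\|^2/\eta_0+(v+\zeta)^\top B_\eta^{-1}(v+\zeta)\big\},\tag{16}$$
with bilinear form $\langle\cdot,\cdot\rangle_\eta$. It depends on $Z$ only through $Z_\perp$. Write $\vartheta=\vartheta_0+\phi a+\zeta$ and integrate out $\zeta$. Given $\eta$, the posterior of $\phi$ is normal, with mean and variance
$$\hat\phi_\eta=\frac{\langle(e,\vartheta_0),(x,-a)\rangle_\eta}{\mathcal Q_\eta(x,-a)}\qquad\text{and}\qquad\frac\omega{\mathcal Q_\eta(x,-a)}.\tag{17}$$

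Carrying out the minimization in (16) gives
$$\mathcal Q_\eta(r,v)=\|G_\eta^{-1/2}(r+Zv_\eta)\|^2+\frac{(a^\top v)^2}{a^\top B_\eta a},\tag{18}$$
where
$$v_\eta=v-\frac{a^\top v}{a^\top B_\eta a}B_\eta a,\qquad G_\eta=\eta_0I+Z\Big(B_\eta-\frac{B_\eta aa^\top B_\eta}{a^\top B_\eta a}\Big)Z^\top.$$
This extends $\mathcal Q_\eta$ to $\eta_0=0$. For $\kappa=0$ set $G_*=I$. We need four properties.

*First, $G_\eta\succeq cI$ w.p.a.1.* This is clear for $\kappa=0$. For $\kappa>0$, the matrix in parentheses is a conditional covariance and so is monotone in $B_\eta$. It therefore dominates a fixed rank-one perturbation of $cD$, whose $2T$th eigenvalue is $\gtrsim1/T$. Now apply (F1). Since $\Gamma_*-G_*$ has rank at most one, Lemma 2 also gives
$$T^{-1}\operatorname{tr}G_*^{-1}\to1/w_*,\qquad T^{-1}\operatorname{tr}G_*^{-2}\to\nu/w_*^2.\tag{19}$$
These limits are trivial for $\kappa=0$.

*Second, the forms are Lipschitz in $s=(\eta_0,\log\eta_1,\dots,\log\eta_J)$.* In these coordinates $\mathcal E_T$ has bounded diameter. For two points $\eta,\check\eta$ of the box, $\mathcal Q_{\check\eta}\le e^{C\|s-\check s\|}\mathcal Q_\eta$. For changes in $\eta_j$ with $j\ge1$, this follows from (16). For changes in $\eta_0$, it follows from (18) and the first property. By polarization, for all pairs $P,P'$,
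$$|\langle P,P'\rangle_\eta-\langle P,P'\rangle_{\check\eta}|\lesssim\|s-\check s\|\,\mathcal Q_\eta(P)^{1/2}\mathcal Q_\eta(P')^{1/2}.$$

*Third, $\mathcal Q_\eta(0,v)=o_p(\sqrt T)$ for $v\in\{\vartheta_0,a\}$.* Since $v-\tilde v\perp a$, we have $\mathcal Q_\eta(0,v)=\mathcal Q_\eta(Z(v-\tilde v),\tilde v)$. By the triangle inequality and the first property, this is at most a constant times the left side of (15).

*Fourth, $\|(G_\eta^{-1}-G_*^{-1})z\|=o_p(\sqrt T)$ for $z\in\{x,e\}$.* For $\kappa>0$, this follows from the second property. For $\kappa=0$,
$$0\preceq I-\eta_0G_\eta^{-1}\preceq I-\eta_0'G_{\eta'}^{-1}\preceq H_{\eta'}.$$
The matrix $I-\eta_0'G_{\eta'}^{-1}$ is independent of $z$ and has trace $O_p(d)$. Hence $\|(I-\eta_0G_\eta^{-1})z\|^2=O_p(d)$, and the claim follows since $\eta_0\to1$.

These properties, with (F2) and (19), give $\mathcal Q_\eta(x,-a)=T/w_*+o_p(T)$. The numerator of $\hat\phi_\eta$ equals
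$$x^\top G_*^{-1}e+x^\top(G_\eta^{-1}-G_*^{-1})e+\langle(x,0),(0,\vartheta_0)\rangle_\eta-\varsigma\langle(\xi,0),(0,a)\rangle_\eta-\langle(0,\vartheta_0),(0,a)\rangle_\eta.$$
The last term is $o_p(\sqrt T)$ by the third property.

Apart from the factor $\varsigma$, each of the three middle terms has the form $z^\top r_\eta$, where $z\in\{x,\xi\}$ is standard Gaussian and independent of the family $(r_\eta)$. By the four properties, $\sup_\eta\|r_\eta\|=o_p(\sqrt T)$, and $r_\eta$ is Lipschitz in $s$ with constant $O_p(\sqrt T)$. Applying (F3) conditionally shows that all three terms are uniformly $o_p(\sqrt T)$. Therefore
$$\sqrt T\,\hat\phi_\eta=w_*T^{-1/2}x^\top G_*^{-1}e+o_p(1).\tag{20}$$

Given $(Z_\perp,e)$, the leading term is centered normal with variance $w_*^2\|G_*^{-1}e\|^2/T$. This tends to $\nu$ by (F2) and (19). By Lemma 3(iii), the posterior mean $\hat\phi$ also satisfies (20). With (2), this proves part 3.

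On $\mathcal E_T$, the normal laws (17) have means $\hat\phi+o_p(T^{-1/2})$ and variances $(1+o_p(1))\,\omega w_*/T$. By Lemma 3(i), they are uniformly within $o_p(1)$ in total variation of $\mathcal N(\hat\phi,\max\{\nu,1+\kappa_T\}/T)$. The posterior of $\phi$ is a mixture of these laws, apart from a component of mass $o_p(1)$. With (2), this proves part 4. □

## B Proof of Proposition 1

Put $t=m^3/(64\lambda_TT^4)$. In canonical form the estimator is $S_\eta y$, for any $\eta$ proportional to $(1,t,\dots,t)$.

If $\chi=0$, take $\eta=(1,t,\dots,t)$. Then $t\asymp(d/T)^4\to0$ and $\eta^*=(1,0,\dots,0)$. If $\chi>0$, take $\eta=(1/t,1,\dots,1)$, which converges to a point $\eta^*$. Here $d\asymp T$ and $m/T\to\infty$. In both cases
$$\frac{\delta(\eta)^4}{1-\delta(\eta)}=\frac{\ell(\eta)^4}{\eta_0}=\chi_T,$$
so $\delta(\eta^*)=\delta$.

The proofs of parts 1 and 3 of Theorem 1, and of the limit of $d_{\rm eff}/T$, use the law of $\eta$ only through Lemma 3(ii) and (iii). These hold for a point mass at $\eta$. Take $\mathcal E_T=\{\eta\}$ if $\chi=0$, and the smallest box containing $\eta$ and $\eta^*$ otherwise. □

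## C Proofs of Corollaries 1 and 2

Every subsequence has a further subsequence along which $\kappa_T\to\kappa\in[0,\infty]$, so it suffices to argue along such a subsequence. By part 1 of Theorem 1, the limit of $R(\hat f)$ is zero exactly when $\kappa=0$.

By part 4, the endpoints of $I_T$ are
$$L(\hat f)\pm(z_\gamma+o_p(1))\sqrt{\max\{\nu,1+\kappa_T\}V_\psi/T}.$$
The maximum tends to $\nu$ when $\kappa\le3$. When $\kappa>3$, it tends to $1+\kappa$ while $\nu=4$. Part 3 then gives the limiting coverage
$$2\Phi\big(z_\gamma\max\{1,\tfrac12\sqrt{1+\kappa}\}\big)-1,$$
which equals $1-\gamma$ exactly when $\kappa\le3$. The length of $I_T$ is of exact order $\sqrt{(1+\kappa_T)/T}$ in probability, and $\kappa_T/T\asymp m^3/T^5$ for fixed $b$. This proves Corollary 1.

Under the choice of $b$ in Corollary 2, $d_T\asymp(T\min\{m,T\}^3)^{1/5}$. Assumption 3 therefore holds whenever $m/\sqrt T\to\infty$, and $\kappa_T=O(1/T)$. Theorem 1 applies with $\kappa=0$ and $\nu=1$. □
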